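# An Exponential Gap Between Sigmoid Belief Nets and Typical Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sigmoid Belief Nets (SBNs) and Restricted Boltzmann Machines (RBMs) generate visible units from hidden units by the same rule, and it has been suggested that better training could let the directed model tie the undirected one. We prove that on data from a typical RBM no training method can do so. Take an RBM with $n$ visible units, a proportional number of hidden units, and random Gaussian weights at high temperature. With overwhelming probability, every SBN with one layer of at most $e^{cn}$ hidden units is at total variation distance at least $1-e^{-cn}$ from it, and therefore loses a constant number of nats per visible unit. The weights of the SBN are unrestricted, the Schatten-∞ norm of the RBM may be arbitrarily small, and the width bound is optimal up to the constant $c$. The theorem holds for every model that thresholds linear functions of independent latent variables.**

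## I. Introduction

The SBN [2] and the RBM [3] are the basic directed and undirected models with one hidden layer. They differ only in the law of that layer, which is a product distribution in the SBN. Carlson et al. [1] showed that both likelihoods admit majorization bounds in the Schatten-∞ norm. Their optimizer brought the SBN within a few nats of an RBM of equal size on MNIST, and they closed by suggesting that better gradient estimates might remove the remaining difference for large models. This raises a basic question: does the directed model lag only because it is harder to train?

Earlier theory does not decide the matter. Deep belief nets of exponential size are universal [4], [5]. A mixture of product distributions needs exponentially many components to contain an RBM [6], but an SBN with $H$ hidden units already has $2^H$ components, so this gives only linear bounds on $H$. Hardness of RBM sampling [7] is conditional and concerns worst-case weights. The unconditional sampling bound of Lovett and Viola [8] uses the minimum distance of an error-correcting code, which has no counterpart in a weakly coupled RBM. The lower bound of [9] goes in the other direction and limits RBMs with bounded weights.

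In this paper we show that the obstacle is representational, and that it is present for almost every weight matrix in a natural ensemble. To our knowledge, no superpolynomial lower bound on the width of an SBN approximating a typical RBM was previously known.

Section II defines the models and states the result. Section III shows that an accurate directed model must produce a large structured array of typical samples. Section IV shows that a random RBM has no such array, and Section V discusses the scope of the result. The main proofs are in the Appendix.

### A. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the (Hermitian) inner product. The spectral and Frobenius norms are $\|\cdot\|_{S_\infty}$ and $\|\cdot\|_F$. Scalar functions act entrywise, $\odot$ is the entrywise product, $\operatorname{sign}(0)=1$, and $[R]=\{1,\dots,R\}$. An event is *exponentially unlikely* if its probability is at most $e^{-c'n}$ for some $c'>0$ and all large $n$.

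The overlap $\operatorname{Ov}(p,q)=\sum_v\min\{p(v),q(v)\}$ is one minus the total variation distance. We use three standard facts.

**(F1)** $\operatorname{Ov}(p,q)\ge\frac12e^{-\mathrm{KL}(p\|q)}$ [10].

**(F2)** Let $G$ have independent $N(0,1/n)$ entries, and let $F$ be $L$-Lipschitz in the Frobenius norm. The probability that $F(G)$ deviates from its median by at least $t$ in a given direction is at most $e^{-nt^2/(2L^2)}$ [11].

**(F3)** If such a matrix is $n\times k$, then outside an event of probability $2e^{-nt^2/2}$, every unit vector $y$ satisfies $\big||Gy|-1\big|\le\sqrt{k/n}+t$ [12].

## II. Model Definitions and the Separation Theorem

### A. Directed and Undirected Models

Units take values in $\{\pm1\}$. A *one-layer model of width $H$* is the law of

$$v=\operatorname{sign}(Az+d),$$

where $A\in\mathbb R^{n\times H}$ and $d\in\mathbb R^n$ are arbitrary, and $z_1,\dots,z_H$ are independent real random variables with arbitrary laws.

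An SBN with $H$ hidden units is a one-layer model of width $H+n$, in which the last $n$ variables are logistic noise. Noisy-OR networks, probit factor models, and variational autoencoders with a factorial prior and a linear Bernoulli decoder also have this form.

For the undirected model, fix $\alpha,\beta>0$ and let $J=\lfloor\alpha n\rfloor$. Let $G\in\mathbb R^{n\times J}$ have independent $N(0,1/n)$ entries. The RBM with weights $\beta G$ has visible distribution

$$p_G(v)\propto\sum_{h\in\{\pm1\}^J}\exp(\beta v^TGh).$$

In the $\{0,1\}$ convention of [1], the weight matrix is $4\beta G$. Its Schatten-∞ norm exceeds $4\beta(2+\sqrt\alpha)$ only with exponentially small probability.

### B. The Main Result

**Theorem II.1.** *Let $\alpha\beta^4<1$. There is $c>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-cn}$ over $G$. Every one-layer model $q$ of width at most $e^{cn}$ satisfies*

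$$\operatorname{Ov}(p_G,q)\le e^{-cn}.$$

*In particular, both $\mathrm{KL}(p_G\|q)$ and $\mathrm{KL}(q\|p_G)$ are at least $cn-\log2$.*

The proof is assembled in Section IV-C. The model $q$ may depend on $G$ in any way. Since $\mathrm{KL}(p_G\|q)$ is the loss in expected test log-likelihood, the gap remains with unlimited data and exact optimization.

The width bound is optimal up to $c$. Given a positive distribution $p$, list the states as $w_1,\dots,w_{2^n}$. Let hidden unit $k$ equal one with probability $p(w_k)/\sum_{l\le k}p(w_l)$ and zero otherwise, and give it the weight vector $t2^kw_k$. The first unit is always active and can be absorbed into the bias. As $t\to\infty$, the last active unit determines the output, and the law of the output tends to $p$.

### C. Deeper Versions and Sample Quality

**Corollary II.2.** *There is $c'>0$ such that the following statements hold on the event of Theorem II.1.*

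1. *A deep SBN with at most $e^{cn}-n$ units in its first hidden layer and at most $cn/2$ in its second has overlap at most $e^{-cn/2}$ with $p_G$, whatever layers lie above them.*
2. *Under any coupling of $p_G$ with a one-hidden-layer SBN having at most $e^{cn}-n$ hidden units, the two samples differ in more than $c'n$ coordinates with probability at least $1-e^{-cn/2}$.*

*Proof.* Conditioning on the second hidden layer writes the deep model as a mixture of at most $e^{cn/2}$ one-layer models $q_k$. Its overlap with $p_G$ is at most $\sum_k\operatorname{Ov}(p_G,q_k)$.

For the second claim, choose $c'$ so that $[n]$ has at most $e^{cn/2}$ subsets of size at most $c'n$. Flipping a fixed set of outputs of an SBN gives another SBN. Hence each fixed set is the set of disagreements with probability at most $e^{-cn}$. ∎

## III. Grids of Samples from Directed Models

Divide the latent variables into $m$ groups and draw $R$ independent copies of each group. Choosing one copy per group gives $R^m$ samples. This leads to the following definition.

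A *threshold grid* is a map $v:[R]^m\to\{\pm1\}^n$ of the form

$$v(x)=\operatorname{sign}\Big(\sum_{g=1}^ma_g(x_g)\Big),\qquad a_g:[R]\to\mathbb R^n.$$

Points $x,y\in[R]^m$ are *nearly disjoint* if they agree in at most one coordinate.

**Theorem III.1.** *For every $\kappa>0$ there is $m\ge2$ such that, for every $R$, there is $\delta>0$ with the following property for all large $n$.*

*Let $p$ be a distribution on $\{\pm1\}^n$, and let $B$ be a set of pairs with $(p\otimes p)(B)\le e^{-\kappa n}$. Suppose that a one-layer model $q$ of width at most $e^{\delta n}$ satisfies $\operatorname{Ov}(p,q)\ge2e^{-\delta n}$. Then some threshold grid on $[R]^m$ has $(v(x),v(y))\notin B$ for all nearly disjoint $x,y$.*

The proof is in Appendix A. The bound on the width lets us choose groups none of which reveals much about the output. The grid is then obtained by the argument behind Erdős's box theorem [13].

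## IV. Hidden Fields of a Random RBM

### A. A Statistic That Detects Dependent Hidden Units

Put

$$\omega=\frac{\pi}{2\beta},\qquad\theta=e^{-\omega^2/2},\qquad\gamma=\tfrac12(\alpha\beta\theta)^2,$$

and define

$$\phi_G(v)=\exp(i\omega G^Tv)\in\mathbb C^J,\qquad s_G(v)=\operatorname{Im}\phi_G(v).$$

A pair $(v,v')$ is *$\varepsilon$-typical* for $G$ if

$$|Gs_G(v)|^2\ge|s_G(v)|^2+\gamma n,\tag{1}$$

$$\Big|\sum_j\operatorname{Re}\phi_G(v)_j\Big|\le\varepsilon n,\tag{2}$$

$$|\langle\phi_G(v),\phi_G(v')\rangle|\le\varepsilon n.\tag{3}$$

**Theorem IV.1.** *Let $\alpha\beta^4<1$. For every $\varepsilon>0$ there is $\kappa>0$ such that, outside an exponentially unlikely set of matrices $G$, the pairs that are not $\varepsilon$-typical have $p_G\otimes p_G$ measure at most $e^{-\kappa n}$.*

The proof, in Appendix B, uses the planting method of [14]. Informally, the field $(G^Tv)_j$ is $\beta h_j$ plus standard Gaussian noise, and $\omega$ is a zero of its characteristic function. The vector $s_G(v)$ is a noisy copy of $\theta h$. Inequality (1) reflects the preference of the RBM for hidden states with large $|Gh|$.

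### B. Absence of Typical Grids

**Theorem IV.2.** *There is $\varepsilon>0$, depending only on $\alpha$ and $\beta$, such that for every $m\ge2$ there is $R$ for which the following event is exponentially unlikely: some threshold grid on $[R]^m$ has $(v(x),v(y))$ $\varepsilon$-typical for all nearly disjoint $x,y$.*

The proof is in Appendix D, with two lemmas in Appendix C. Its idea is that a grid of side $r$ has $O(nr\log r)$ bits of freedom, whereas the interactions between groups spread over about $r^2$ directions. The grid therefore cannot adapt those interactions to $G$, and only the effects of single groups remain.

The zero at $\omega$ then forces a single group to dominate each hidden field. The effect of each group is consequently a sparse vector, whose length $G$ nearly preserves. This contradicts (1).

Excluding an array of solutions is in the spirit of overlap gap arguments [15]. The use of many nearly orthogonal configurations to strengthen Gaussian concentration appears in Subag's work [16].

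### C. Proof of Theorem II.1

Choose the constants in the following order: $\varepsilon$ from Theorem IV.2, $\kappa$ from Theorem IV.1, $m$ from Theorem III.1, $R$ from Theorem IV.2, and $\delta$ from Theorem III.1.

Outside an exponentially unlikely set of $G$, the set $B$ of atypical pairs has measure at most $e^{-\kappa n}$, and every threshold grid on $[R]^m$ has a nearly disjoint pair in $B$. By Theorem III.1, every one-layer model of width at most $e^{\delta n}$ then has overlap less than $2e^{-\delta n}$ with $p_G$. Take $c$ sufficiently small and apply (F1). ∎

## V. Discussion

The SBN and the RBM share their optimization geometry [1], but no subexponential increase in width lets the first imitate a typical instance of the second.

The reason is not that the RBM is hard to sample. For small $\beta$, its alternating Gibbs sampler mixes in polynomial time [17], [18]. Unrolling that sampler as in [19] gives an accurate deep SBN of polynomial size, so depth succeeds where width fails.

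The result has three limitations. It concerns data generated by an RBM and makes no claim about a particular benchmark. The constant $c$ comes from a compactness argument, and we give no useful estimate of it. Finally, we do not treat $\alpha\beta^4\ge1$, although that restriction enters only through Theorem IV.1.

## Appendix

### A. Proof of Theorem III.1

Set $\eta=\kappa/12$, $b=\lceil2/\eta\rceil$ and $m=4b^2$. Choose $\delta>0$ with

$$\delta<\min\{\eta/3,1/2\},\qquad\delta(R^m+2)<\kappa/2.$$

*1) Discretization.* Write $z_k$ as a nondecreasing function of a uniform variable $U_k\in(0,1)$. Let $N=\lceil e^{3\delta n}\rceil\le e^{\eta n}$, and round each $U_k$ to the midpoint of one of $N$ equal cells.

With the other variables fixed, each output is monotone in $U_k$, so $v$ is constant on all but at most $n$ cells. Rounding one variable at a time therefore changes $q$ by at most $Hn/N\le e^{-\delta n}$ in total variation. We may thus assume that each $U_k$ is uniform on $N$ values and that $\operatorname{Ov}(p,q)\ge e^{-\delta n}$.

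Let $V=\{w:q(w)\le2e^{\delta n}p(w)\}$. Then $p(V^c)\le\frac12e^{-\delta n}$, and so $q(V)\ge\frac12e^{-\delta n}$.

*2) Choosing the groups.* Give each variable an independent uniform time $T_k\in(0,1)$. For a set $I$ of times, let $q(w\mid I)$ be the conditional probability of output $w$ given the variables whose times lie in $I$. For $g\in[m]$ and $0\le t\le1/m$, define

$$I_g^t=\Big(t+(g-1)\big(\tfrac1m-t\big),\ t+g\big(\tfrac1m-t\big)\Big],\qquad I_g=I_g^0.$$

For fixed $t$, these are disjoint subintervals of $(t,1]$ of equal length.

Let $\mathcal X$ be the event that, for some $w\in\{\pm1\}^n$, one of the following holds:

- At least $b$ of the intervals $I_g$ have an initial segment $I$ with $q(w\mid I)>e^{\eta n}q(w)$.
- For some $t=T_k\le1/m$, at least $b$ indices $g$ satisfy

$$q\big(w\mid(0,t]\cup I_g^t\big)>e^{\eta n}q\big(w\mid(0,t]\big).\tag{4}$$

Fix the times and $w$. In the first case the $m$ events are independent, and each has probability at most $e^{-\eta n}$ by Doob's maximal inequality. In the second case the same holds conditionally on the variables in $(0,t]$, by Markov's inequality. Thus

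$$\Pr(\mathcal X)\le(H+1)2^{n+m}e^{-2n}.$$

Let $\Pr_V$ denote probability conditioned on $v\in V$. Then $\Pr_V(\mathcal X)=o(1)$. Under $\Pr_V$, the times are still independent, uniform, and independent of $U$.

Let $\tau$ be the first time $t$ with $q(v\mid(0,t])>e^{\eta n}q(v)$. By symmetry among the intervals $I_g$,

$$\Pr\nolimits_V(\tau\le1/m)\le b/m+o(1).$$

Revealing one variable multiplies a conditional probability by at most $N$. Hence $q(v\mid(0,\tau])\le e^{2\eta n}q(v)$. It follows that if $q(v\mid I_1)>e^{3\eta n}q(v)$, then $\tau\le1/m$ and (4) holds with $w=v$, $t=\tau$ and $g=1$.

Given $U$ and the history up to $\tau$, the remaining times are independent and uniform on $(\tau,1)$. All indices $g$ are therefore equally likely to satisfy (4), and outside $\mathcal X$ fewer than $b$ do. Consequently,

$$\Pr\nolimits_V\big(q(v\mid I_1)>e^{3\eta n}q(v)\big)\le(b/m)^2+o(1).$$

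A union bound over the $m$ intervals gives $1/4+o(1)$. We can therefore fix the times so that the event

$$E=\{v\in V,\ \ q(v\mid I_g)\le e^{3\eta n}q(v)\text{ for all }g\}$$

has probability at least $\frac14e^{-\delta n}$. Let $Y_g$ be the group of variables with times in $I_g$. By the definitions of $E$ and $V$,

$$\Pr(E,\ v=w\mid Y_g)\le2e^{(3\eta+\delta)n}p(w)\quad\text{for all }w,g.\tag{5}$$

*3) Building the grid.* Draw $R$ independent copies of each $Y_g$. Each $x\in[R]^m$ selects one copy per group, and the resulting outputs form a threshold grid.

Replicating one group leaves the probability that all selections succeed at least the $R$th power of its previous value, by Jensen's inequality. After $m$ replications, all selections lie in $E$ with probability at least $(\frac14e^{-\delta n})^{R^m}$.

Two nearly disjoint selections are independent given their common group, if they have one. By (5), the probability that both lie in $E$ and their outputs form a pair in $B$ is at most

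$$4e^{(6\eta+2\delta-\kappa)n}=4e^{(2\delta-\kappa/2)n}.$$

For large $n$, the sum of this bound over at most $R^{2m}$ pairs is smaller than $(\frac14e^{-\delta n})^{R^m}$. The required grid therefore exists. ∎

### B. Proof of Theorem IV.1

Let $v,v',h,h'$ be independent uniform sign vectors, independent of $G$. Put

$$\mathcal Z=\mathbb E_{v,h}e^{\beta v^TGh},\qquad\rho=\langle v,v'\rangle/n,\qquad D=e^{\beta^2\rho\langle h,h'\rangle},$$

$$\widehat G=G+\tfrac\beta n\big(vh^T+v'h'^T\big).$$

Let $B_G$ be the set of pairs that are not $\varepsilon$-typical for $G$. Completing the square in the Gaussian density gives

$$\frac{\mathbb E\big[\mathcal Z^2\,(p_G\otimes p_G)(B_G)\big]}{(\mathbb E\mathcal Z)^2}=\mathbb E\big[D\,\mathbf 1\{(v,v')\in B_{\widehat G}\}\big],\qquad\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}=\mathbb ED.\tag{6}$$

Choose $t>1$ with $t^2\alpha\beta^4<1$. Since $\sqrt n\rho$ is $1$-sub-Gaussian,

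$$\mathbb ED^t=\mathbb E\cosh^J(t\beta^2\rho)\le\mathbb Ee^{t^2\alpha\beta^4n\rho^2/2}\le(1-t^2\alpha\beta^4)^{-1/2}.\tag{7}$$

We next show that $(v,v')\in B_{\widehat G}$ is exponentially unlikely. The fields are

$$Z=\widehat G^Tv=G^Tv+\beta h+\beta\rho h',\qquad Z'=\widehat G^Tv'=G^Tv'+\beta h'+\beta\rho h.$$

Given $v,v'$, the pairs $(Z_j,Z_j')$ are independent, with a common law depending only on $\rho$. At $\rho=0$ the two entries are independent, each with characteristic function $\xi\mapsto e^{-\xi^2/2}\cos(\beta\xi)$. In that case

$$\mathbb E\cos(\omega Z_j)=0,\qquad\mathbb Ee^{i\omega(Z_j-Z_j')}=0,\qquad\mathbb E[Z_j\sin(\omega Z_j)]=\beta\theta.$$

These expectations are continuous in $\rho$, and the summands are uniformly sub-Gaussian. Moreover, $|\rho|$ is exponentially unlikely to exceed any fixed positive number. Outside an exponentially unlikely event we therefore have (2), (3), and

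$$\langle Z,s\rangle\ge0.9\,\alpha\beta\theta n,\qquad\text{where }s=\sin(\omega Z).$$

Let $\Pi$ project onto the orthogonal complement of $v$ and $v'$. Then

$$|\widehat Gs|^2\ge\langle Z,s\rangle^2/n+|\Pi Gs|^2.$$

Given $v,v'$, the matrix $\Pi G$ is independent of $s$. Thus $|\Pi Gs|^2$ is $|s|^2/n$ times a chi-squared variable with at least $n-2$ degrees of freedom. Since $|s|^2\le\alpha n$, failure of (1) is also exponentially unlikely.

By (7) and Hölder's inequality, the first expression in (6) is at most $e^{-4\kappa n}$ for some $\kappa>0$. By (6), (7) and the Paley–Zygmund inequality, $\mathcal Z\ge\frac12\mathbb E\mathcal Z$ with probability bounded away from zero.

The function $\log\mathcal Z$ is $\beta\sqrt{nJ}$-Lipschitz. Hence (F2) shows that its median is at least $\log\mathbb E\mathcal Z-O(\sqrt n)$, and that $\mathcal Z<e^{-\kappa n}\mathbb E\mathcal Z$ is exponentially unlikely. Markov's inequality now gives $(p_G\otimes p_G)(B_G)\le e^{-\kappa n}$ outside an exponentially unlikely event. ∎

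### C. Two Lemmas

For a vector-valued function $f$ on $[r]^m$ with the uniform measure, write

$$f_0=\mathbb E_xf,\qquad f_g=\mathbb E[f\mid x_g]-f_0,\qquad\mathsf Pf=f_0+\sum_{g=1}^mf_g,\qquad\mathsf Qf=f-\mathsf Pf.$$

The functions $f_0,\dots,f_m,\mathsf Qf$ are orthogonal, and this decomposition commutes with multiplication by a fixed matrix. On scalar functions, $\mathsf P$ is the orthogonal projection onto the additive functions and has rank at most $rm$.

Below, $C$ denotes constants depending only on $\alpha,\beta$, while $C_m$ may also depend on $m$. The first lemma is an extraction argument of the kind used for spreading models [20].

**Lemma C.1.** *For all $m,r\ge2$ there is $R$ with the following property. Given two maps from $[R]^m$ to the unit ball of a real Hilbert space, there is a product of $r$-element sets on which each map $f$ satisfies*

$$\big(\mathbb E_{x,y}\langle\mathsf Qf(x),\mathsf Qf(y)\rangle^2\big)^{1/2}\le\frac{C_m}r,\qquad\max_{x,y}\big||\mathsf Qf(x)|^2-|\mathsf Qf(y)|^2\big|\le\frac{C_m}r.\tag{8}$$

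*Here $\mathsf Q$ and the expectations refer to the smaller grid.*

*Proof.* First consider a fixed finite number of sequences $(z_j^a)_j$ in the unit ball. We claim that, if they are long enough, there are $r$ indices on which $\langle z_j^a,z_k^b\rangle$ is within $1/r$ of a number depending only on $a$, $b$ and whether $j=k$.

For infinite sequences, pass to a subsequence on which every $z_j^a$ converges weakly, say to $z^a$, and every $\langle z_j^a,z_j^b\rangle$ converges. Choosing successive indices far enough out makes all inner products with $j\ne k$ arbitrarily close to $\langle z^a,z^b\rangle$.

If the finite claim failed at every length, the Gram arrays of the counterexamples would have an entrywise convergent subsequence. The limit is the Gram array of infinite sequences in a unit ball. Applying the infinite case with tolerance $1/(2r)$ gives a contradiction.

Now take a product of sets of sizes $R_1\ll\dots\ll R_m=R$. Apply the claim to coordinates $m,m-1,\dots,1$ in turn, with one sequence for each map and each setting of the other coordinates. The size required of $R_g$ depends only on $m$, $r$ and $R_1,\dots,R_{g-1}$.

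On the resulting grid, changing one coordinate at a time shows that $\langle f(x),f(y)\rangle$ is within $2m/r$ of a function of $\{g:x_g=y_g\}$ bounded by one. By inclusion–exclusion,

$$\langle f(x),f(y)\rangle=\sum_{T\subseteq[m]}c_T\mathbf 1\{x_T=y_T\}+\mathrm{err}(x,y),\qquad|c_T|\le2^m,\quad|\mathrm{err}|\le2m/r.$$

Apply $\mathsf Q$ in both variables. Terms with $|T|\le1$ vanish, and the other indicators have $L^2$ norm at most $1/r$. This proves the first bound.

The projected sum is invariant under relabeling the values of each coordinate, so it is constant on the diagonal $x=y$. Since $\mathsf Q$ increases supremum norms by a factor of at most $2m$, the second bound follows. ∎

The second lemma is a quantitative relative of the fact that an infinitely divisible characteristic function has no zeros.

**Lemma C.2.** *Let $X=X_1\cdots X_m$, where the $X_g$ are independent complex random variables of modulus one. For some $g_*$,*

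$$\sum_{g\ne g_*}\mathbb E\big|\mathbb E[X\mid X_g]-\mathbb EX\big|^2\le|\mathbb EX|^{1/2}.$$

*Proof.* Put $t_g=|\mathbb EX_g|^2$ and $P=\prod_gt_g=|\mathbb EX|^2$. Let $g_*$ attain the minimum $t_*$ of the $t_g$. The sum equals

$$S=t_*\sum_{g\ne g_*}(1-t_g)\prod_{l\ne g,g_*}t_l.$$

The sum over $g\ne g_*$ is the probability that exactly one of certain independent events occurs, so $S\le t_*$. This settles the case $t_*=0$. Otherwise,

$$S=P\sum_{g\ne g_*}\frac{1-t_g}{t_g}\le\frac{P\log(1/P)}{t_*}.$$

Multiplying the two bounds gives $S^2\le P\log(1/P)\le\sqrt P$. ∎

### D. Proof of Theorem IV.2

For functions on $[r]^m$, put $\|f\|^2=\mathbb E_x|f(x)|^2/n$. In this proof, $o(1)$ tends to zero as first $n\to\infty$ and then $r\to\infty$, with $\alpha,\beta,\varepsilon,m$ fixed. All estimates are uniform over the grids involved.

Call an $n\times J$ matrix $M$ *regular* if $\|M\|_{S_\infty}\le K:=2+\sqrt\alpha$ and

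$$\big||My|^2-|y|^2\big|\le\varepsilon^{1/8}|y|^2$$

whenever $y$ has at most $\sqrt\varepsilon n$ nonzero entries. For small $\varepsilon$, there are at most $(e\alpha/\sqrt\varepsilon)^{\sqrt\varepsilon n}$ such supports. By (F3) and a union bound, $G$ is exponentially unlikely to be irregular.

Take $r$ large and $R$ from Lemma C.1. It suffices to show that, for large $n$, the regular matrices admitting a grid as in the theorem have probability less than $e^{-n}$. Suppose otherwise.

*1) Fixing one grid.* For each such $G$, apply Lemma C.1 to $v/\sqrt n$ and $s_G(v)/\sqrt J$, and identify the subgrid with $[r]^m$.

After a small shift to remove ties, each output coordinate of a threshold grid corresponds to a region of an arrangement of $r^m$ hyperplanes in $\mathbb R^{rm}$. There are therefore at most $(r^m+1)^{rmn}$ threshold grids.

The additive map $G^T\mathsf Pv$ has norm at most $K$. It lies within $1/r$ of an element $\ell$ of a fixed net of at most $(1+2Kr)^{rmJ}$ additive maps.

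For a pair $(v,\ell)$, let $\mathcal G$ be the compact set of regular $G$ for which:

- all nearly disjoint pairs of $v$ are $\varepsilon$-typical;
- (8) holds for $v/\sqrt n$ and $s_G(v)/\sqrt J$;
- $\|G^T\mathsf Pv-\ell\|\le1/r$.

By the pigeonhole principle, some pair has $\Pr(\mathcal G)\ge\exp(-C_mnr\log r)$. Fix it, and draw a fresh Gaussian matrix $\widetilde G$. Applying (F2) to the distance from $\mathcal G$ shows that, with probability at least $1/2$,

$$\|G-\widetilde G\|_F^2\le C_mr\log r\quad\text{for some }G\in\mathcal G.\tag{9}$$

*2) The fresh matrix.* Put $u=\mathsf Qv$, $\sigma=\|u\|\le1$ and $\sigma_x=|u(x)|/\sqrt n$. By (8), $\sigma_x^2=\sigma^2+o(1)$ uniformly in $x$. Define

$$\lambda=e^{-\omega^2\sigma^2/2}\in[\theta,1],\qquad\psi=e^{i\omega\ell},\qquad\widetilde\phi=\psi\odot e^{i\omega\widetilde G^Tu},\qquad\widetilde s=\operatorname{Im}\widetilde\phi.$$

We claim that, with probability at least $3/4$, the matrix $\widetilde G$ is regular and

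$$\|\mathsf P\widetilde\phi-\lambda\mathsf P\psi\|=o(1),\tag{10}$$

$$\|\widetilde G\widetilde s\|^2\le\|\widetilde s\|^2+\omega^2\,\mathbb E_x\Big(\frac1n\sum_j\operatorname{Re}\widetilde\phi(x)_j\Big)^2+o(1).\tag{11}$$

To prove (10), note that the mean of $\widetilde\phi(x)$ over $\widetilde G$ is $e^{-\omega^2\sigma_x^2/2}\psi(x)$. This differs from $\lambda\psi$ by $o(1)$ in norm. Let $\phi^\circ$ be $\widetilde\phi$ minus its mean, and put $k(x,y)=\langle u(x),u(y)\rangle/n$. Then

$$\frac1n\big|\mathbb E\langle\phi^\circ(x),\phi^\circ(y)\rangle\big|\le\alpha e^{-\omega^2(\sigma_x^2+\sigma_y^2)/2}\big|e^{\omega^2k(x,y)}-1\big|\le\alpha\omega^2|k(x,y)|.$$

The kernel of $\mathsf P$ has $L^2$ norm at most $\sqrt{rm}$. By Cauchy–Schwarz and (8),

$$\mathbb E\|\mathsf P\phi^\circ\|^2\le C_m/\sqrt r.$$

Markov's inequality gives (10) with probability at least $0.9$.

To prove (11), fix $x$ and let $\hat u$ be the unit vector along $u(x)$, chosen arbitrarily if $u(x)=0$. The vector $\zeta=\sqrt n\,\widetilde G^T\hat u$ is standard Gaussian, and

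$$\widetilde s(x)=\sin\big(\omega(\ell(x)+\sigma_x\zeta)\big).$$

The matrix $(I-\hat u\hat u^T)\widetilde G$ is independent of $\zeta$. Hence the component of $\widetilde G\widetilde s(x)$ orthogonal to $\hat u$ has squared length at most $|\widetilde s(x)|^2+o(n)$, with probability tending to one as $n\to\infty$.

The component along $\hat u$ is $n^{-1/2}\sum_j\zeta_j\widetilde s(x)_j$. By Gaussian integration by parts, the independent variables

$$\zeta_j\widetilde s(x)_j-\omega\sigma_x\operatorname{Re}\widetilde\phi(x)_j$$

have mean zero, and their variances are bounded. Chebyshev's inequality and a union bound over the $r^m$ points give (11).

Fix a regular $\widetilde G$ and a matrix $G\in\mathcal G$ satisfying (9)–(11). Write $\Delta=G-\widetilde G$, $\phi=\phi_G(v)$ and $s=s_G(v)$.

*3) Interactions between groups.* For any real vector-valued $f$,

$$\|\Delta f\|^2=\frac1n\operatorname{tr}\big(\Delta^T\Delta\,\mathbb E_x[ff^T]\big)\le\frac1n\|\Delta\|_{S_\infty}\|\Delta\|_F\big(\mathbb E_{x,y}\langle f(x),f(y)\rangle^2\big)^{1/2}.$$

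The same bound holds for $\Delta^T$. Since $\|\Delta\|_{S_\infty}\le2K$, (8) and (9) give

$$\|\Delta^Tu\|^2+\|\Delta\mathsf Qs\|^2\le C_m\sqrt{(\log r)/r}=o(1).\tag{12}$$

Now

$$G^Tv-(\ell+\widetilde G^Tu)=(G^T\mathsf Pv-\ell)+\Delta^Tu,$$

so $\|\phi-\widetilde\phi\|=o(1)$. Using (2), we obtain from (10) and (11) that

$$\|\mathsf P\phi-\lambda\mathsf P\psi\|=o(1),\qquad\|\widetilde Gs\|^2\le\|s\|^2+\omega^2\varepsilon^2+o(1).\tag{13}$$

*4) Effects of single groups.* Two uniform points conditioned to agree in coordinate $g$ are nearly disjoint except with probability at most $m/r$. By (3),

$$\|\phi_0\|^2+\|\phi_g\|^2=\frac1n\mathbb E\big[\langle\phi(x),\phi(y)\rangle\mid x_g=y_g\big]\le\varepsilon+o(1).\tag{14}$$

With (13) and $\lambda\ge\theta$, this gives $\|\psi_0\|^2\le C\varepsilon+o(1)$.

Because $\ell$ is additive, each entry of $\psi$ is a product of $m$ independent variables of modulus one. Lemma C.2 assigns a group to each hidden index $j$. Let $\mathcal J_g$ be the set of indices assigned to group $g$. Summing the lemma over $j$ and applying Hölder's inequality,

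$$\sum_g\|\mathbf 1_{\mathcal J_g^c}\odot\psi_g\|^2\le\frac1n\sum_j|(\psi_0)_j|^{1/2}\le C\varepsilon^{1/4}+o(1).\tag{15}$$

By (13) and orthogonality, the same final bound holds with $\phi_g$ in place of $\psi_g$. It therefore holds for $s_g=\operatorname{Im}\phi_g$ as well.

Put $t_g=\mathbf 1_{\mathcal J_g}\odot s_g$ if $|\mathcal J_g|\le\sqrt\varepsilon n$, and $t_g=0$ otherwise. Let $t=\sum_gt_g$. The sets $\mathcal J_g$ partition $[J]$, so at most $\alpha/\sqrt\varepsilon$ of them are larger than $\sqrt\varepsilon n$. Use (14) for those groups and for $s_0$, and (15) for the other groups. This yields

$$\|\mathsf Ps-t\|^2\le\varepsilon+\alpha\sqrt\varepsilon+C\varepsilon^{1/4}+o(1).$$

The $t_g$ are centered functions of different coordinates, and their values have at most $\sqrt\varepsilon n$ nonzero entries. For every regular $M$, the quantity $\|Mt\|^2=\sum_g\|Mt_g\|^2$ is therefore within $\alpha\varepsilon^{1/8}$ of $\|t\|^2$. Applying this to $G$ and $\widetilde G$ gives

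$$\|G\mathsf Ps\|^2\le\|\widetilde G\mathsf Ps\|^2+C\varepsilon^{1/8}+o(1).\tag{16}$$

*5) Conclusion.* By orthogonality, (12), (16) and (13),

$$\begin{aligned}\|Gs\|^2&=\|G\mathsf Ps\|^2+\|G\mathsf Qs\|^2\\&\le\|\widetilde Gs\|^2+C\varepsilon^{1/8}+o(1)\\&\le\|s\|^2+C\varepsilon^{1/8}+o(1).\end{aligned}$$

Every grid point has a nearly disjoint partner, so (1) gives $\|Gs\|^2\ge\|s\|^2+\gamma$. The constant $C$ does not depend on $m$. Choosing $\varepsilon$ with $C\varepsilon^{1/8}<\gamma/2$, then $r$ large in terms of $m$, and then $n$ large, gives a contradiction. ∎
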